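# Weakest moment conditions for root-n jackknife confidence sets in mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of one component is estimated by a sample from a mixture with known varying concentrations. Each component satisfies its own moment condition $\mathsf E\,\Psi_m(\|\xi\|)<\infty$ with nondecreasing $\Psi_m$. The best possible convergence rate is found in closed form. When the normalized Gram matrix of the concentrations is uniformly nonsingular, a jackknife with observation-dependent weights is shown to be consistent under every such condition that permits root-$n$ estimation at all. For two components with concentrations $j/n$ and $1-j/n$, the second being arbitrary, the weakest such condition on the first is sub-Gaussianity. The results are applied to regression with errors in variables.

## 1 Introduction

In a mixture with varying concentrations (MVC), each observation comes from one of $M$ unknown distributions, with known probabilities that depend on the observation [8]. Maiboroda and Sugakova [9] used the jackknife to estimate the asymptotic covariance matrix (ACM) of moment estimators in this model. The technique was extended to estimating equations in [6]. Consistency is proved in [9] under moments of order greater than 4, and of order 12 in the regression with errors in variables. These moments are required of all components, although only one component is estimated.

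We find how far such assumptions can be weakened by any method, and construct a jackknife which reaches this limit. One might expect the limit to be a finite variance for each component. In fact, light tails of one component can compensate for heavy tails of another, to an extent determined by the nearly pure observations. For the concentrations $j/n$ and $1-j/n$ used in the simulations of [9], we obtain the following.

- If the first component is sub-Gaussian, the second can be arbitrary. The modified jackknife gives confidence ellipsoids of size $n^{-1/2}$ for the first mean, with asymptotically exact level if the first component has a nonsingular covariance matrix.
- With an arbitrary second component, every weaker moment condition on the first makes root-$n$ estimation impossible.
- Under power moments of orders $\alpha_1>1$ and $\alpha_2<\min(\alpha_1,2)$, the best rate is $(n\log n)^{-(\alpha_1-1)/(2\alpha_1-\alpha_2)}$.

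Our lower bounds hold at distributions which do not depend on $n$. So they apply to pointwise limit theorems like those of [9].

Several earlier ideas are used. For linear functionals on convex classes, the connection of minimax risk with two-point testing is due to Donoho and Liu [3]. Juditsky and Nemirovski [4] showed that affine estimators are nearly optimal in a class of finite-dimensional convex problems. These results express the risk by an extremal problem, which we solve explicitly, up to constants, for MVC. Our weights imitate the efficient influence functions for MVC [5, 10], with moment bounds in place of the unknown densities and an added ridge term. On heavy-tailed homogeneous samples, see [2, 12].

A close model is that of Chaudhuri, Li and Courtade [1], where observations are corrupted with known probabilities by outliers without a common law. For corruption probabilities $1-j/n$, their optimal error for a Gaussian mean is $n^{-1/3}$. We get $n^{-1/2}$ when the outliers have a common unknown law.

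Section 2 defines the estimator. Section 3 contains the lower bound and the consistency of the jackknife. Explicit conditions are derived in Section 4, and implementation is discussed in Section 5. Section 6 treats errors in variables. All proofs are collected in Section 7, and Section 8 concludes.

## 2 Mixtures with varying concentrations and moment conditions

We observe independent $\xi_1,\dots,\xi_n\in\mathbb R^d$ with
$$\mathsf P\{\xi_j\in B\}=\sum_{m=1}^M p_j^{(m)}F^{(m)}(B).$$
The probability vectors $\mathbf p_j=(p_j^{(1)},\dots,p_j^{(M)})^T$ are known and may depend on $n$. The collection $F=(F^{(1)},\dots,F^{(M)})$ is unknown. We write $\mathsf E^{(m)}$, $\operatorname{Var}^{(m)}$, $\operatorname{Cov}^{(m)}$ for moments of $F^{(m)}$. The target is $\mu=\mu(F)=\mathsf E^{(1)}\xi$, or $\vartheta=H(\mu)$ for a known Borel function $H:\mathbb R^d\to\mathbb R^k$.

Let $\boldsymbol\Gamma=\sum_j\mathbf p_j\mathbf p_j^T$. Some results require that, for some $\gamma\in(0,1]$ and all large $n$,
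$$\boldsymbol\Gamma\succeq\gamma n\mathbf I.\tag{1}$$
This is weaker than the assumption of [9] that $\boldsymbol\Gamma/n$ has a nonsingular limit. The estimator of [9] is $\sum_j\bar a_j^{(1)}\xi_j$, where $\bar a_j^{(m)}=\mathbf p_j^T\boldsymbol\Gamma^{-1}\mathbf e_m$ and $\mathbf e_m$ are the coordinate vectors.

A *moment condition* is a collection $\Psi=(\Psi_1,\dots,\Psi_M)$ of nondecreasing functions $[0,\infty)\to[1,\infty)$ with $\Psi_m(0)=1$ and $\sup_u u/\Psi_1(u)<\infty$. Put
$$L=L(F)=\sum_m\mathsf E^{(m)}\Psi_m(\|\xi\|),\qquad \mathcal F_\Psi=\{F:L(F)<\infty\}.$$
If $\Psi_m\equiv1$, the $m$-th component is arbitrary. The class $\mathcal F_\Psi$ is complete in the metric
$$\operatorname{dist}(F,G)=\sum_m\int\Psi_m(\|x\|)\,|F^{(m)}-G^{(m)}|(dx),$$
and $\mu(F)$ is continuous on it.

For $u\ge0$ let $\mathbf D(u)=\operatorname{diag}(\Psi_1(u),\dots,\Psi_M(u))$ and
$$s_j(u)=\sum_m\frac{p_j^{(m)}}{\Psi_m(u)},\qquad \mathbf A(u)=\sum_{j=1}^n\frac{\mathbf p_j\mathbf p_j^T}{s_j(u)}+\mathbf D(u)^2 .$$
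The optimal rate will turn out to be
$$r_n=\sup_{u>0}u\,\omega_n(u),\qquad\text{where }\ \omega_n(u)^2=\mathbf e_1^T\mathbf A(u)^{-1}\mathbf e_1.\tag{2}$$
It is finite, since $\omega_n\le1/\Psi_1$. Our estimators are
$$\hat\mu=\sum_{j=1}^n a_j(\|\xi_j\|)\,\xi_j,\qquad a_j(u)=\frac{\mathbf p_j^T\mathbf A(u)^{-1}\mathbf e_1}{s_j(u)},\qquad\hat\vartheta=H(\hat\mu).\tag{3}$$
Let $\hat\mu_{i-}$ and $\hat\vartheta_{i-}$ be the same estimators without the $i$-th observation, so that $\mathbf A$ is replaced by $\mathbf A_{i-}=\mathbf A-\mathbf p_i\mathbf p_i^T/s_i$. As in [9], the jackknife ACM estimator is
$$\hat{\mathbf V}_n=n\sum_{i=1}^n(\hat\vartheta_{i-}-\hat\vartheta)(\hat\vartheta_{i-}-\hat\vartheta)^T.\tag{4}$$

## 3 Lower bound and jackknife estimation of ACM

The first theorem holds for arbitrary concentrations. Estimators may be randomized.

**Theorem 1.** *Let $\Psi$ be a moment condition.*

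1. *For all $n$ and $F\in\mathcal F_\Psi$, $\ \mathsf E\|\hat\mu-\mu\|^2\le(L+L^2)r_n^2$.*
2. *For every $n$ and every estimator $T$, there is $F$ with $L(F)\le2M$ and $\mathsf P_F\{\|T-\mu\|>r_n/10\}\ge1/4$.*
3. *Let $T_n$ be estimators, and let $\rho_n>0$ satisfy $\limsup r_n/\rho_n=\infty$. Then the set of $F$ such that*
$$\liminf_{n\to\infty}\mathsf P_F\{\|T_n-\mu\|\le K\rho_n\}>\tfrac12\quad\text{for some }K<\infty\tag{5}$$
*is of the first category in $\mathcal F_\Psi$. For $d=1$ the same holds in the subspace $\mathcal F_\Psi^+$ of distributions on $[0,\infty)$.*

By Baire's theorem, (5) then fails on a dense set of fixed distributions. We call $\Psi$ *adequate* if $r_n=O(n^{-1/2})$.

**Theorem 2.** *Assume that:*

1. *Condition (1) holds.*
2. *$\Psi$ is adequate and $F\in\mathcal F_\Psi$.*
3. *$H$ is continuously differentiable near $\mu$, with Jacobian matrix $\mathbf H'$ at $\mu$.*

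*Then the matrices $\mathbf V_n=n\mathbf H'\operatorname{Cov}[\hat\mu]\,\mathbf H'^T$ are bounded and $\hat{\mathbf V}_n-\mathbf V_n\to0$ in probability. Along any subsequence on which $\mathbf V_n\to\mathbf V$, the vector $\sqrt n(\hat\vartheta-\vartheta)$ converges weakly to $N(0,\mathbf V)$.*

*Moreover, $\operatorname{Cov}^{(1)}[\xi]$ is finite. If $\mathbf H'\operatorname{Cov}^{(1)}[\xi]\,\mathbf H'^T$ is nonsingular, then*
$$n(\hat\vartheta-\vartheta)^T\hat{\mathbf V}_n^{-1}(\hat\vartheta-\vartheta)\xrightarrow{\rm W}\chi_k^2.\tag{6}$$

Inverting (6) gives confidence ellipsoids of asymptotically exact level. The moment assumption of Theorem 2 cannot be relaxed for any method.

**Corollary.** *Under (1), the following statements are equivalent.*

- *(a) $\Psi$ is adequate.*
- *(b) Some estimators satisfy $T_n-\mu=O_P(n^{-1/2})$ for every $F\in\mathcal F_\Psi$.*
- *(c) Some confidence balls $B_n$ have radius $O_P(n^{-1/2})$ and $\liminf\mathsf P\{\mu\in B_n\}>1/2$ for every $F\in\mathcal F_\Psi$.*

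## 4 Explicit moment conditions

First let the components of no interest satisfy a common condition:
$$M\ge2,\qquad\Psi_2=\dots=\Psi_M\le\Psi_1.\tag{7}$$
Put
$$q_j=1-p_j^{(1)},\qquad S_n(\epsilon)=\frac1n\sum_{j=1}^n\frac1{\epsilon+q_j},\qquad S_*=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}S_n(\epsilon).$$

**Theorem 3.** *Assume (1).*

1. *If $S_*<\infty$, a condition (7) is adequate if and only if $\liminf_{u\to\infty}\Psi_2(u)/u^2>0$.*
2. *If $S_*=\infty$, there is an adequate condition with $\Psi_2=\dots=\Psi_M\equiv1$.*

So either the common condition must include finite variances, however fast $\Psi_1$ grows, or it can be dropped completely. The first case occurs, for example, if the $p_j^{(1)}$ are bounded away from 1. The concentrations of [9] belong to the second case, with logarithmic divergence.

**Theorem 4.** *Let $M=2$, $p_j^{(1)}=j/n$ and $\Psi_2\le\Psi_1$. Then $\Psi$ is adequate if and only if*
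$$\liminf_{u\to\infty}\frac{\Psi_2(u)}{u^2}\log\Big(1+\frac{\Psi_1(u)}{\Psi_2(u)}\Big)>0.\tag{8}$$
*In particular, $(\Psi_1,1)$ is adequate if and only if $\liminf u^{-2}\log\Psi_1(u)>0$. Furthermore:*

1. *If $\Psi_m=(1+u)^{\alpha_m}$, $\alpha_1>1$ and $0\le\alpha_2<\min(\alpha_1,2)$, then*
$$r_n\asymp(n\log n)^{-(\alpha_1-1)/(2\alpha_1-\alpha_2)}.$$
2. *If $\Psi_2=(1+u)^\alpha$ and $\Psi_1=\Psi_2\exp(cu^\tau)$, where $\alpha\ge0$ and $c,\tau>0$, then*
$$r_n\asymp n^{-1/2}(\log n)^{(2-\alpha-\tau)_+/(2\tau)}.$$

**Example.** For these concentrations, let $F^{(1)}$ be standard normal and $F^{(2)}$ standard Cauchy. Theorem 2 applies with $\Psi=(e^{u^2/4},1)$, whereas the estimator of [9] is inconsistent. Indeed, the modulus of its characteristic function at 1 is at most
$$\exp\Big\{-\sum_jq_j\big(1-e^{-|\bar a_j^{(1)}|}\big)\Big\}\to\exp\Big\{-\int_0^1(1-t)|6t-2|\,dt\Big\}<1.$$

Formula (2) can also be evaluated when all components have different moments.

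**Theorem 5.** *Let $M\ge2$, and let $\mathbf p_1,\mathbf p_2,\dots$ be a realization of independent Dirichlet$(\beta_1,\dots,\beta_M)$ vectors. Let $\Psi_m=(1+u)^{\alpha_m}$ with $\alpha_m\ge0$, $\alpha_1\ge1$. Put*
$$\nu=\min\Big\{\sum_m\theta_m\alpha_m:\ \theta_m\ge0,\ \sum_m\theta_m=1,\ \theta_m\le\beta_m\text{ for }m\ge2\Big\}.$$
*For almost all realizations, (1) holds, and $\Psi$ is adequate if and only if $\nu\ge2$.*

For instance, if all other components are arbitrary, the criterion is $\alpha_1(1-\beta_2-\dots-\beta_M)\ge2$.

## 5 Choice of the condition and calculation of the estimator

One need not know in advance which of countably many adequate conditions $\Psi^1,\Psi^2,\dots$ is satisfied. Put
$$\hat L_l=\sum_{m,j}\bar a_j^{(m)}\min\{\Psi_m^l(\|\xi_j\|),n^{1/8}\}.$$
Let $\hat l$ be the least minimizer of $l+\lceil\hat L_l-n^{-1/8}\rceil$ over $1\le l\le n^{1/8}$.

**Proposition.** *Assume (1) and $F\in\bigcup_l\mathcal F_{\Psi^l}$. Then there is a nonrandom $l_0$ such that $F\in\mathcal F_{\Psi^{l_0}}$ and $\mathsf P\{\hat l=l_0\}\to1$.*

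Thus (6) remains true when (3) and (4) are calculated with $\Psi^{\hat l}$. For the concentrations $j/n$, take the conditions $((1+u)^2,(1+u)^2)$ and $(e^{u^2/l},1)$, $l\ge1$. The resulting procedure works if both variances are finite, and also if the first component is sub-Gaussian with unknown scale.

For calculation, round each $\Psi_m$ down to a power of 2. This changes neither $\mathcal F_\Psi$ nor the order of $r_n$. Group the observations by the value of $\Psi(\|\xi_j\|)$, and store $\mathbf A$ and $\sum\xi_j\mathbf p_j^T/s_j$ for each of the $N$ groups. Deleting an observation changes these matrices by terms of rank at most one. So (4) needs $O(nN)$ operations.

## 6 Regression with errors in variables

Consider the model of [7, 9]. In the $m$-th component,
$$X=x+\varepsilon_X,\qquad Y=b_0^{(m)}+b_1^{(m)}x+\varepsilon_Y.$$
Here $x,\varepsilon_X,\varepsilon_Y$ are independent with finite variances, and the errors are centered with a common unknown variance $\sigma_m^2>0$. We assume $\operatorname{Var}^{(1)}x>0$ and $b_1^{(1)}\ne0$. Let $\mathcal R_\Psi$ be the class of such models with $\mathsf E^{(m)}\Psi_m(X^2+Y^2)<\infty$ for all $m$.

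In terms of the covariances $S_{XX},S_{XY},S_{YY}$ of the first component,
$$b_1^{(1)}=\frac{S_{YY}-S_{XX}+\sqrt{(S_{YY}-S_{XX})^2+4S_{XY}^2}}{2S_{XY}},\qquad b_0^{(1)}=\mathsf E^{(1)}Y-b_1^{(1)}\mathsf E^{(1)}X.$$
So $\vartheta=(b_0^{(1)},b_1^{(1)})^T=H(\mu)$ for $\xi=(X,Y,X^2,Y^2,XY)^T$, and $H$ is smooth near $\mu$. We use (3) and (4) with the functions $\tilde\Psi_m(u)=\Psi_m((u-1)_+)$. The rate $r_n$ still refers to $\Psi$.

**Theorem 6.** *Assume that $cu\le\Psi_m(u)\le Ce^{Cu}$ for some $c,C>0$ and all $m,u$.*

1. *If $\limsup r_n/\rho_n=\infty$, then for any estimators of $b_1^{(1)}$ there is a model in $\mathcal R_\Psi$ at which (5), with $b_1^{(1)}$ in place of $\mu$, fails.*
2. *If $r_n\to0$, then $\hat\vartheta-\vartheta=O_P(r_n)$ for every model in $\mathcal R_\Psi$.*
3. *If (1) holds and $\Psi$ is adequate, the conclusions of Theorem 2 hold for every model in $\mathcal R_\Psi$.*

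Under (1), a condition with $\Psi_1=\dots=\Psi_M$ is adequate exactly when $\liminf\Psi_1(u)/u^2>0$; see Lemma 3 below. Hence the common order 12 in [9, Theorem 4] can be lowered to 4, and no method gives root-$n$ confidence sets under a lower common order.

For the concentrations $j/n$, suppose that the second component is only known to have finite variances. With 12 moments in the first component, the best rate for the slope is $(n\log n)^{-5/11}$. By (8), the weakest condition on the first component which restores the rate $n^{-1/2}$ is $\mathsf E^{(1)}e^{c(X^2+Y^2)}<\infty$ for some $c>0$.

## 7 Proofs

We start with three lemmas. The letters $c,C$ denote positive constants. In integrals with respect to $F^{(m)}(dx)$, all functions of $u$ are evaluated at $u=\|x\|$. Note that $\|\mathbf p_j\|\le1$, $s_j\le1$ and $p_j^{(m)}\le\Psi_ms_j$. The matrix $\mathbf A(u)$ is nondecreasing in $u$, and $\mathbf A\succeq\boldsymbol\Gamma$.

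**Lemma 1.** *Fix $u$, a set $J\subset\{1,\dots,n\}$ and $\mathbf y\in\mathbb R^M$. Put*
$$\mathbf A_J=\sum_{j\in J}\frac{\mathbf p_j\mathbf p_j^T}{s_j}+\mathbf D^2,\quad w_j=\frac{\mathbf p_j^T\mathbf A_J^{-1}\mathbf y}{s_j},\quad\Delta=\sum_{j\in J}w_j\mathbf p_j-\mathbf y,\quad\lambda=\mathbf y^T\mathbf A_J^{-1}\mathbf y.$$
*Then $\Delta=-\mathbf D^2\mathbf A_J^{-1}\mathbf y$ and, for all $m$,*
$$\sum_{j\in J}w_j^2s_j\le\lambda,\qquad\sum_{j\in J}w_j^2p_j^{(m)}\le\lambda\Psi_m,\qquad|\Delta_m|\le\sqrt\lambda\,\Psi_m.$$

*Proof.* Let $\mathbf z=\mathbf A_J^{-1}\mathbf y$. Then $\sum_Jw_j\mathbf p_j=(\mathbf A_J-\mathbf D^2)\mathbf z$, which gives $\Delta$. The inequalities follow from
$$\lambda=\mathbf z^T\mathbf A_J\mathbf z=\sum_{j\in J}w_j^2s_j+\sum_m\Delta_m^2/\Psi_m^2.\qquad\square$$

**Lemma 2.** *Let $F\in\mathcal F_\Psi$, $u>0$ and $0<\epsilon\le1/2$. For each $n$ there are $G_0,G_1\in\mathcal F_\Psi$ such that*
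$$\operatorname{dist}(F,G_i)\le6\epsilon L(F),\quad L(G_i)\le L(F)+2\epsilon M,\quad\|\mu(G_1)-\mu(G_0)\|=\epsilon u\omega_n(u),$$
*and the total variation distance between the two laws of the sample is at most $\sqrt\epsilon$. If $F\in\mathcal F_\Psi^+$, one can take $G_i\in\mathcal F_\Psi^+$.*

*Proof.* Put $t_m=1/\Psi_m(u)$ and $\mathbf v=\mathbf A(u)^{-1}\mathbf e_1/\omega_n(u)$. Then $v_1=\omega_n(u)$ and $\mathbf v^T\mathbf A\mathbf v=1$, so $|v_m|\le t_m\le1$. Let $z=(u,0,\dots,0)^T$. Define the probability measures
$$G_i^{(m)}=(1-2\epsilon)F^{(m)}+\epsilon(t_m+iv_m)\delta_z+\epsilon(2-t_m-iv_m)\delta_0,\qquad i=0,1.$$
Each added atom contributes at most $2\epsilon$ to the integral of $\Psi_m$. Since $L(F)\ge M$, the three displayed claims follow.

The two laws of $\xi_j$ differ by $\epsilon\,\mathbf p_j^T\mathbf v\,(\delta_z-\delta_0)$. Under $G_0$, both points have mass at least $\epsilon s_j$. So the $\chi^2$-divergence for $\xi_j$ is at most $2\epsilon(\mathbf p_j^T\mathbf v)^2/s_j$. Summing over $j$ bounds the Kullback–Leibler divergence for the sample by $2\epsilon\,\mathbf v^T\mathbf A\mathbf v=2\epsilon$. It remains to apply Pinsker's inequality. $\square$

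**Lemma 3.** *Under (1) and (7), uniformly in $u$ and large $n$,*
$$\omega_n^{-2}\asymp\Psi_1^2+n\Psi_2S_n(\Psi_2/\Psi_1).$$

*Proof.* Let $\epsilon=\Psi_2/\Psi_1$. Then $\Psi_2s_j=\epsilon(1-q_j)+q_j$, so
$$\max(\epsilon,q_j)\le\Psi_2s_j\le\min(1,\epsilon+q_j).\tag{9}$$
We have $\omega_n^{-2}=\min\{\mathbf v^T\mathbf A\mathbf v:v_1=1\}\le A_{11}$. Write $\mathbf v=\mathbf e_1+\mathbf y$ with $y_1=0$. By (1), (9) and $|\mathbf p_j^T\mathbf y|\le q_j\|\mathbf y\|$,
$$\mathbf v^T\mathbf A\mathbf v\ge(\gamma n\Psi_2+\Psi_2^2)\|\mathbf v\|^2,\qquad\mathbf y^T\mathbf A\mathbf y\le(n\Psi_2+\Psi_2^2)\|\mathbf y\|^2.$$
Hence $A_{11}\le2\mathbf v^T\mathbf A\mathbf v+2\mathbf y^T\mathbf A\mathbf y\le4\gamma^{-1}\mathbf v^T\mathbf A\mathbf v$. Therefore
$$\omega_n^{-2}\asymp A_{11}=\Psi_1^2+\sum_j(1-q_j)^2/s_j.$$
Next, $1\le2(1-q_j)^2+2q_j^2$ and $\sum_jq_j^2/s_j\le n\Psi_2\le A_{11}/\gamma$. So $A_{11}\asymp\Psi_1^2+\sum_j1/s_j$. By (9), the last sum lies between $n\Psi_2S_n(\epsilon)$ and twice this value. $\square$

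*Proof of Theorem 1.* Apply Lemma 1 with all indices and $\mathbf y=\mathbf e_1$, so that $w_j=a_j$ and $\lambda=\omega_n^2$. We get
$$u^2\sum_ja_j^2p_j^{(m)}\le r_n^2\Psi_m,\qquad u|\Delta_m|\le r_n\Psi_m.\tag{10}$$
Integrating the first inequality gives $\operatorname{tr}\operatorname{Cov}\hat\mu\le Lr_n^2$. By the second, the bias
$$\mathsf E\hat\mu-\mu=\sum_m\int\Delta_m\,x\,F^{(m)}(dx)$$
has norm at most $Lr_n$. This proves statement 1.

For statement 2, use Lemma 2 with all $F^{(m)}=\delta_0$, $\epsilon=1/4$ and $u\omega_n(u)>4r_n/5$. The events $\{\|T-\mu(G_i)\|\le r_n/10\}$, $i=0,1$, are disjoint. Their probabilities under the respective $G_i$ sum to at most $3/2$, so one of them is at most $3/4$.

Every $F$ satisfying (5) belongs to one of the sets
$$\mathcal E_N=\big\{F:\mathsf P_F\{\|T_n-\mu(F)\|\le N\rho_n\}\ge\tfrac12+\tfrac1N\text{ for all }n\ge N\big\},\qquad N=2,3,\dots$$
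These sets are closed. Indeed, let $F_l\in\mathcal E_N$ converge to $F$, and fix $n$. Then $\mu(F_l)\to\mu(F)$, and the laws of the sample converge in total variation. So the inequality holds for $F$ with radius $N\rho_n+\delta$ for every $\delta>0$, and hence with radius $N\rho_n$.

Suppose $F$ is an interior point of $\mathcal E_N$. Choose $\epsilon\le N^{-2}$ so that $\mathcal E_N$ contains the closed ball of radius $6\epsilon L(F)$ around $F$. For any $n\ge N$ and $u>0$, both $G_i$ from Lemma 2 lie in $\mathcal E_N$. The events $\{\|T_n-\mu(G_i)\|\le N\rho_n\}$ must intersect, since otherwise the total variation distance would be at least $2/N>\sqrt\epsilon$. Thus $\epsilon u\omega_n(u)\le2N\rho_n$.

Taking the supremum over $u$ gives $r_n=O(\rho_n)$, a contradiction. So all $\mathcal E_N$ are nowhere dense. The argument in $\mathcal F_\Psi^+$ is the same. $\square$

*Proof of Theorem 2.* Put $K=\sup_nnr_n^2$ and
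$$\eta_j=\sqrt n\,a_j(\|\xi_j\|)\xi_j,\qquad W_j=\eta_j-\mathsf E\eta_j,\qquad\boldsymbol\Sigma_n=\sum_j\mathsf EW_jW_j^T=n\operatorname{Cov}\hat\mu.$$
By (10), $\operatorname{tr}\boldsymbol\Sigma_n\le KL$.

*Step 1. Asymptotic normality.* Let $L_R=\sum_m\int_{\|x\|>R}\Psi_m\,dF^{(m)}$, so that $L_R\to0$ as $R\to\infty$. Since $\|\mathbf A^{-1}\|\le1/(\gamma n)$, we have $|a_j|+|\Delta_m|\le C_R/n$ for $u\le R$, with $C_R$ independent of $n$. Using (10) for $u>R$, we obtain
$$\sqrt n\,\|\mathsf E\hat\mu-\mu\|\le MRC_Rn^{-1/2}+\sqrt KL_R.$$
Hence the bias is $o(n^{-1/2})$.

Write $W_j=W_j'+W_j''$, where the terms are the centered versions of $\eta_j\mathbb 1\{\|\xi_j\|\le R\}$ and $\eta_j\mathbb 1\{\|\xi_j\|>R\}$. Then $\|W_j'\|\le2RC_Rn^{-1/2}$, and $\sum_j\mathsf E\|W_j''\|^2\le KL_R$ by (10). For fixed $\epsilon>0$ and large $n$, the inequality $\|W_j\|>\epsilon$ implies $\|W_j\|\le2\|W_j''\|$. So
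$$\limsup_n\sum_j\mathsf E\|W_j\|^2\mathbb 1\{\|W_j\|>\epsilon\}\le4KL_R.$$
Letting $R\to\infty$ gives the Lindeberg condition. The central limit theorem along subsequences on which $\boldsymbol\Sigma_n$ converges, together with the delta method, yields the asserted normality.

The Lindeberg condition also gives
$$\sum_jW_jW_j^T-\boldsymbol\Sigma_n\to0\quad\text{in probability}.\tag{11}$$
Indeed, the terms with $\|W_j\|>\epsilon$ contribute $o(1)$ in mean, and each entry of the remaining sum has variance at most $\epsilon^2KL$.

*Step 2. Deletion of one observation.* Let $w_{ij}$, $\Delta_{im}$, $\lambda_i$ be the quantities of Lemma 1 for $J=\{j:j\ne i\}$ and $\mathbf y=\mathbf p_i$. The identity
$$\mathbf A_{i-}^{-1}\mathbf e_1-\mathbf A^{-1}\mathbf e_1=\mathbf A_{i-}^{-1}(\mathbf A-\mathbf A_{i-})\mathbf A^{-1}\mathbf e_1=a_i\mathbf A_{i-}^{-1}\mathbf p_i$$
shows that deletion replaces $a_j$ by $a_j+a_iw_{ij}$. Therefore
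$$U_i:=\sqrt n(\hat\mu-\hat\mu_{i-})=\eta_i-\zeta_i,\qquad\zeta_i=\sqrt n\sum_{j\ne i}a_i(\|\xi_j\|)\,w_{ij}(\|\xi_j\|)\,\xi_j.$$

We show that $\zeta_i$ is close to $\mathsf E\eta_i$. From $\mathbf A_{i-}\succeq\mathbf D^2$ we get $\lambda_i\le s_i^2$. From $\mathbf A_{i-}\succeq\boldsymbol\Gamma-\mathbf p_i\mathbf p_i^T+\mathbf I\succeq\boldsymbol\Gamma$ we get $\lambda_i\le1/(\gamma n)$. The geometric mean of these bounds is $s_i/\sqrt{\gamma n}$. Since $\sum_ia_i^2s_i\le\omega_n^2$, it follows that, for all $u$,
$$nu^2\sum_ia_i^2\lambda_i\le\kappa_n:=K/\sqrt{\gamma n}.$$
The summands of $\zeta_i$ are independent, so Lemma 1 gives
$$\sum_i\operatorname{tr}\operatorname{Cov}\zeta_i\le\sum_m\int nu^2\sum_ia_i^2\sum_{j\ne i}w_{ij}^2p_j^{(m)}\,dF^{(m)}\le\kappa_nL.$$
Further, $\mathsf E\zeta_i-\mathsf E\eta_i=\sqrt n\sum_m\int a_i\Delta_{im}\,x\,F^{(m)}(dx)$. By Minkowski's inequality and Lemma 1,
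$$\Big(\sum_i\|\mathsf E\zeta_i-\mathsf E\eta_i\|^2\Big)^{1/2}\le\sum_m\int\Big(nu^2\sum_ia_i^2\lambda_i\Big)^{1/2}\Psi_m\,dF^{(m)}\le\sqrt{\kappa_n}\,L.$$
Thus $\sum_i\mathsf E\|U_i-W_i\|^2\le\kappa_n(L+L^2)\to0$. With (11) and the Cauchy–Schwarz inequality, this gives $\sum_iU_iU_i^T-\boldsymbol\Sigma_n\to0$ in probability.

*Step 3. The function $H$.* We have $\max_i\|U_i\|^2\le\sum_i\|U_i\|^2=O_P(1)$. So $\hat\mu$ and all $\hat\mu_{i-}$ converge to $\mu$ in probability, uniformly in $i$. By continuous differentiability,
$$\sqrt n(\hat\vartheta-\hat\vartheta_{i-})=(\mathbf H'+\mathbf R_i)U_i,\qquad\max_i\|\mathbf R_i\|=o_P(1).$$
Substitution into (4) gives $\hat{\mathbf V}_n-\mathbf V_n=o_P(1)$.

*Step 4. Nonsingularity.* By Lemma 1, $g_n(u):=\sum_jp_j^{(1)}a_j(u)=1-\Psi_1^2\omega_n^2\to1$ for every $u$. Let $z\in\mathbb R^d$. By conditioning on the component and then applying the Cauchy–Schwarz inequality,
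$$z^T\boldsymbol\Sigma_nz\ge n\sum_jp_j^{(1)}\operatorname{Var}^{(1)}\big[a_j(\|\xi\|)z^T\xi\big]\ge\operatorname{Var}^{(1)}\big[g_n(\|\xi\|)z^T\xi\big].$$
Write the last variance as half the mean squared difference of two independent copies. Fatou's lemma gives $\liminf z^T\boldsymbol\Sigma_nz\ge\operatorname{Var}^{(1)}[z^T\xi]$. Hence $\operatorname{Cov}^{(1)}[\xi]$ is finite, and every limit point of $\mathbf V_n$ dominates $\mathbf H'\operatorname{Cov}^{(1)}[\xi]\,\mathbf H'^T$. If this matrix is nonsingular, every subsequence has a further subsequence along which (6) holds. This proves (6). $\square$

**Remark.** If all variances are finite, the same steps apply to the original estimator of [9]. Its weights are $O(1/n)$, it is unbiased, $\mathsf E\zeta_i=\mathsf E\eta_i$, and $\operatorname{tr}\operatorname{Cov}\zeta_i=O(n^{-2})$ uniformly in $i$. This case belongs to the classical theory of the jackknife for least squares; see [11].

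*Proof of the Corollary.* Statement 1 of Theorem 1 shows that (a) implies (b). For (c), take $H(x)=x$ and the ball with center $\hat\mu$ and radius $2((\operatorname{tr}\hat{\mathbf V}_n+1)/n)^{1/2}$. By Step 1, $n\mathsf E\|\hat\mu-\mu\|^2=\operatorname{tr}\mathbf V_n+o(1)$. Theorem 2 and Markov's inequality give coverage at least $3/4-o(1)$.

Conversely, each of (b) and (c) implies (5) with $\rho_n=n^{-1/2}$ on all of $\mathcal F_\Psi$; in case (c), take the center of the ball as $T_n$. Theorem 1 and Baire's theorem then give (a). $\square$

*Proof of Theorem 3.* By Lemma 3, adequacy means that
$$u^2\le C\big(\Psi_1^2/n+\Psi_2S_n(\Psi_2/\Psi_1)\big)\quad\text{for all }u\text{ and all large }n.\tag{12}$$
Taking the lower limit in $n$ gives $u^2\le CS_*\Psi_2(u)$. Conversely, $S_n(\epsilon)\ge1/2$ for $\epsilon\le1$, so $u^2\le C\Psi_2$ implies (12). This proves statement 1.

Let $S_*=\infty$. For each integer $l\ge1$, choose $\epsilon_l\in(0,1]$ and $N_l\ge1$ such that $S_n(\epsilon_l)\ge(l+1)^2$ for $n\ge N_l$. Take a nondecreasing $\Psi_1$, equal to 1 on $[0,1)$, with
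$$\Psi_1(l)\ge\max\{1/\epsilon_l,(l+1)\sqrt{N_l}\}.$$
Let $\Psi_2\equiv1$ and $l\le u<l+1$. The first term in parentheses in (12) exceeds $u^2$ for $n<N_l$, and the second does so for $n\ge N_l$. For $u<1$, use $S_n(1)\ge1/2$. $\square$

*Proof of Theorem 4.* Here (1) holds. Comparison with an integral gives
$$0\le S_n(\epsilon)-\log(1+1/\epsilon)\le1/(n\epsilon).$$
In Lemma 3 this difference contributes at most $\Psi_1\le\Psi_1^2$. Hence
$$r_n^2\asymp\sup_u\min\Big\{\frac{u^2}{\Psi_1^2},\ \frac{u^2}{n\Psi_2\log(1+\Psi_1/\Psi_2)}\Big\}.$$
So (8) is sufficient. To see its necessity, multiply by $n$ and let $n\to\infty$ for fixed $u$.

Bounded values of $u$ contribute order $1/n$. In case 2 with $\alpha+\tau\ge2$, (8) holds and $r_n\asymp n^{-1/2}$. In the remaining cases, the first expression under the minimum eventually decreases, and the second eventually increases to infinity. They meet at $u\asymp(n\log n)^{1/(2\alpha_1-\alpha_2)}$ in case 1, and at $u\asymp(\log n)^{1/\tau}$ in case 2. Substitution into the second expression gives the stated rates. $\square$

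*Proof of Theorem 5.* In this proof expectations refer to the Dirichlet law. The matrix $\mathsf E\mathbf p_1\mathbf p_1^T$ is positive definite, so (1) holds almost surely. Let $\mathbf J(u)=\mathsf E[\mathbf p_1\mathbf p_1^T/s_1(u)]$.

Represent $\mathbf p_1$ as $\mathbf g/\sum_mg_m$ with independent Gamma$(\beta_m)$ variables $g_m$. Their sum is independent of $\mathbf p_1$. Using $1/s=\int_0^\infty e^{-zs}dz$ and putting $y_m=(1+z/\Psi_m)^{-1}$, we get
$$\Big(\sum_i\beta_i\Big)J_{lm}=\mathsf E\frac{g_lg_m}{\sum_ig_i/\Psi_i}=\big(\beta_l\beta_m+\beta_m\mathbb 1\{l=m\}\big)\int_0^\infty y_ly_m\prod_iy_i^{\beta_i}\,dz.$$
The coefficients before the integral form a fixed positive definite matrix. So $\mathbf J$ lies between constant multiples of the diagonal matrix with entries $\int y_m^2\prod_iy_i^{\beta_i}dz$. For $u\ge2$, put $w=1+u$ and substitute $z=w^x$. This yields
$$\frac1{(\mathbf J^{-1})_{11}}\asymp\log w\int_{\mathbb R}w^{h(x)}dx,\qquad h(x)=x-\sum_m\beta_m'(x-\alpha_m)_+,$$
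where $\beta_1'=\beta_1+2$ and $\beta_m'=\beta_m$ for $m\ge2$.

The function $h$ is concave, piecewise linear, and tends to $-\infty$ in both directions. For every $\theta$ allowed in the definition of $\nu$,
$$h(x)\le x-\sum_m\theta_m(x-\alpha_m)=\sum_m\theta_m\alpha_m.$$
At a maximum point $x_*$, the functions $\beta_m'(x-\alpha_m)_+$ have subgradients $\theta_m$ summing to 1, and these give equality. Thus $\max h=\nu$. Integrating over $|x-x_*|\le1/\log w$ for the lower bound, and using $w^{h-\nu}\le e^{h-\nu}$ for the upper bound, we obtain
$$cw^\nu\le1/(\mathbf J^{-1})_{11}\le Cw^\nu\log w.\tag{13}$$

Almost surely, $\mathbf A(u)/n\to\mathbf J(u)$ for all integers $u$. If $\nu<2$, (13) therefore gives $nr_n^2\to\infty$.

Let $\nu\ge2$. Put $\bar{\mathbf A}=n\mathbf J+\mathbf D^2$. Then $\bar{\mathbf A}\succeq cn\mathbf I+\mathbf D^2\succeq2\sqrt{cn}\,\mathbf D$. By the Cauchy–Schwarz inequality, $\mathbf p_j\mathbf p_j^T/s_j\preceq\mathbf D$. So the independent matrices
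$$\mathbf Q_j=\bar{\mathbf A}^{-1/2}\mathbf p_j\mathbf p_j^T\bar{\mathbf A}^{-1/2}/s_j$$
have norm at most $Cn^{-1/2}$, and $\sum_j\mathsf E\operatorname{tr}\mathbf Q_j\le M$.

Each entry of $\sum_j(\mathbf Q_j-\mathsf E\mathbf Q_j)$ thus has variance $O(n^{-1/2})$ and summands of size $O(n^{-1/2})$, uniformly in $u$. By Bernstein's inequality, its modulus exceeds $1/(2M)$ with probability at most $2e^{-c\sqrt n}$. By the Borel–Cantelli lemma, almost surely $\mathbf A(u)\succeq\bar{\mathbf A}(u)/2$ for all large $n$ and all integers $u\le n$.

Now (13) and monotonicity of $\omega_n$ give $u\omega_n(u)\le Cn^{-1/2}$ for $2\le u\le n$. For $u<2$, use (1). For $u>n$, use $\omega_n\le1/\Psi_1$ and $\alpha_1\ge\nu\ge2$. $\square$

*Proof of the Proposition.* Let $L_l\le\infty$ be the value of $L(F)$ for $\Psi^l$. The weights $\bar a_j^{(m)}$ are unbiased and of size $O(1/n)$. Hence $\mathsf E\hat L_l\uparrow L_l$, and $\operatorname{Var}\hat L_l\le Cn^{-3/4}$ uniformly in $l$. By Chebyshev's inequality, with probability tending to 1,
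$$\mathsf E\hat L_l-2n^{-1/8}\le\hat L_l-n^{-1/8}\le L_l\quad\text{for all }l\le n^{1/8}.$$
On this event, the criterion for a fixed $l$ eventually equals $l+\lceil L_l\rceil$ if $L_l<\infty$, and tends to infinity otherwise. It is always at least $l-2$, so only finitely many indices compete. Take the least minimizer of $l+\lceil L_l\rceil$ as $l_0$. $\square$

*Proof of Theorem 6.* Since $\|\xi\|\le1+X^2+Y^2$, the component laws of $\xi$ belong to $\mathcal F_{\tilde\Psi}$. The rate (2) for $\tilde\Psi$ is
$$\sup_{u\ge0}(1+u)\omega_n(u)\le r_n+\omega_n(0)\le Cr_n,$$
because $\mathbf A(1)\preceq\max_m\Psi_m(1)^2\mathbf A(0)$. So statements 2 and 3 follow from Theorems 1 and 2.

For statement 1, we embed mean estimation in the regression model. Let
$$G\sim N\left(0,\lambda\begin{pmatrix}2&1\\1&2\end{pmatrix}\right),$$
with $\lambda>0$ so small that $\mathsf E\Psi_m(4\|G\|^2)<\infty$ for all $m$. Let $\mathcal U$ be the set of $F\in\mathcal F_\Psi^+$ whose component means are all less than $6\lambda$. It is nonempty, and it is open since $\Psi_m(u)\ge cu$.

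Given an MVC sample $Z_1,\dots,Z_n$ from $F\in\mathcal U$, generate independent copies $G_j$ of $G$ and independent symmetric signs $\iota_j$. Put
$$(X_j,Y_j)^T=G_j+(\iota_j\sqrt{Z_j}/2,\,0)^T.$$
For the $m$-th component, define $b\in(1/2,1]$ by $\mathsf E^{(m)}Z=4\lambda(1/b-b)$. In this component, $(X,Y)$ has the law of the regression model with intercept 0, slope $b$ and independent variables
$$x\sim N(0,\lambda/b),\qquad\varepsilon_Y\sim N(0,\lambda(2-b)),\qquad\varepsilon_X=\varepsilon'+\iota\sqrt Z/2,$$
where $\varepsilon'\sim N(0,\lambda(2-1/b))$ is independent of $\iota$ and $Z$. Both errors have variance $\lambda(2-b)$. Also,
$$X^2+Y^2\le2\|G\|^2+Z/2\le\max(4\|G\|^2,Z),$$
so this model belongs to $\mathcal R_\Psi$.

Suppose some slope estimators satisfy (5) throughout $\mathcal R_\Psi$. Project them onto $[1/2,1]$ and apply the Lipschitz map $b\mapsto4\lambda(1/b-b)$. This gives randomized estimators of $\mathsf E^{(1)}Z$ satisfying (5) throughout $\mathcal U$. By Theorem 1, $\mathcal U$ is then of the first category in the complete space $\mathcal F_\Psi^+$, contrary to Baire's theorem. $\square$

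## 8 Conclusions

Under (1), the moment conditions which permit root-$n$ estimation of a component mean are exactly those with $r_n=O(n^{-1/2})$. With the weights (3), the jackknife needs no additional moments. For the concentrations $j/n$, sub-Gaussianity of the estimated component is the weakest moment condition that allows the other component to be arbitrary. The results concern rates and asymptotic coverage. We do not claim that (3) has the smallest ACM, and its small-sample accuracy was not studied.
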